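\documentclass[12pt]{article}
\usepackage[a4paper,total={6.8in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Chernoff-Stein Exponent in Testing Between Two Families of Overlapping Outliers of Sublinear VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent samples from a finite alphabet have law $P$, except on an unknown set of at most $n$ positions, the outlier. Under $\mH_0$ the outlier belongs to a family $\F_0$ and its samples have law $Q_0$; under $\mH_1$ it belongs to $\F_1$ and its samples have law $Q_1$. The candidate sets may overlap. We assume that $P$ and $Q_1$ have full support and that both families have VC dimension $o(n)$. For every fixed bound in $(0,1)$ on the worst-case error probability under $\mH_0$, we determine the least worst-case error probability under $\mH_1$ to within a factor $e^{o(n)}$. The answer is expressed through rate-distortion functions of the outlier's location. If the two families coincide and are symmetric, then, under a nondegeneracy condition at rate zero, the exponent is the average of Wang's exponent for disjoint outliers over an explicit list of rates. The condition on the VC dimension cannot be relaxed to $\delta n$ for any fixed $\delta>0$.
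\end{abstract}

\section{Introduction}

Suppose that $n$ samples are independent and identically distributed (IID), and that one must decide whether their probability mass function (PMF) is $Q_0$ or $Q_1$. If the error probability under $Q_0$ may not exceed a fixed $\bar\alpha\in(0,1)$, then by the Chernoff-Stein lemma \cite{CK} the best error probability under $Q_1$ is $e^{-nD(Q_0\|Q_1)+o(n)}$. All logarithms in this paper are natural.

Wang \cite{Wang} found what remains of this exponent when the samples are hidden. In his model they form one of $e^{nR}$ blocks of length $n$, and the other blocks are IID $\sim P$. For $P\ll Q_1$ the exponent is
\begin{equation}\label{eq:theta}
\theta(R)=\min\{\theta_1,\theta_2(R)\},\qquad \theta_1=D(Q_0\|Q_1),\qquad \theta_2(R)=\bigl(D(Q_0\|P)-R\bigr)^++g(R),
\end{equation}
where
\begin{equation}\label{eq:g}
g(R)=\min_{P'\colon D(P'\|P)\le R}D(P'\|Q_1).
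\end{equation}
His motivation was the optimality of the decision rule of \cite{KW} for random binning. His converse counts the blocks of each type, and it relies on the candidate locations being disjoint.

In many detection problems the candidates overlap: they are windows in a time series, paths in a network, or copies of a graph. The two hypotheses may also prescribe different shapes. The present work treats two arbitrary families of candidate sets of size at most $n$, subject to one combinatorial condition: their Vapnik-Chervonenkis (VC) dimension is $o(n)$. The alphabet is finite, and $P$ and $Q_1$ have full support.

Theorem~\ref{thm:main} determines the optimal exponent in this setting. Theorem~\ref{thm:sym} evaluates it when both hypotheses use the same symmetric family. Barring a degeneracy at rate zero, the exponent is then
\begin{equation}
\frac1n\sum_{i=1}^n\theta(R_i),
\end{equation}
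where the rates $R_i$ depend on the family but not on the three PMFs. Thus every such problem behaves like a collection of independent copies of Wang's problem. The dimension condition holds, for example, for the copies of any graph when the number of samples per edge grows. With one sample per edge, it holds for every spanning regular graph of logarithmic degree.

Testing a family of overlapping sets against pure noise was studied in \cite{ACHZ,ABDL}, and for arbitrary planted graphs in \cite{EH}. These works ask when reliable detection is possible. Computational limits of testing between two planted models are considered in \cite{RSWY}. Recovery of a noiselessly planted, sufficiently dense graph is tied to the Kahn-Kalai expectation thresholds \cite{KK} in \cite{MNSSZ,LPRZ}; for graphs, our list of rates is in essence the layered decomposition of \cite{LPRZ}. We are not aware of an earlier determination of the error exponent for general overlapping families.

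Our analysis of the likelihood under $\mH_1$ has its closest predecessors in statistical physics. Its value under pure noise is known for disjoint blocks and for trees \cite{Derrida,DS}. Bolthausen and Kistler \cite{BK} showed that a nonhierarchical Gaussian model with a fixed number of components has the free energy of a hierarchical one. Rate-distortion integrals describe general Gaussian suprema up to constant factors \cite{Liu}. Here we need the exact constant, and no component structure is given. The key step is that, under the dimension condition, entropy is approximately submodular on unions and intersections of random candidates. This lets us assign a rate to each position of a candidate, in the manner of Fujishige's decomposition of a polymatroid \cite{Fujishige}.

Section~\ref{sec:result} states the results, and Section~\ref{sec:review} collects standard tools. Section~\ref{sec:local} constructs the rates of individual positions, and Section~\ref{sec:lr} introduces the likelihood ratios. The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:direct} and~\ref{sec:converse}. Symmetric families and examples follow in Sections~\ref{sec:sym} and~\ref{sec:examples}, and Section~\ref{sec:final} discusses the limits of the results.

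\section{Setup and Results}\label{sec:result}

Fix PMFs $P,Q_0,Q_1$ on a finite set $\X$, where $P$ and $Q_1$ have full support. Put
\begin{equation}
d_0=D(Q_0\|P),\qquad c=D(Q_0\|P)-D(Q_0\|Q_1).
\end{equation}
For each $n$ in a sequence tending to infinity, let $V$ be a finite set, and let $\F_0$ and $\F_1$ be nonempty families of subsets of $V$ of size at most $n$. There is no restriction on $|V|$, $|\F_0|$, or $|\F_1|$.

We observe independent samples $X=(X_i)_{i\in V}$. Under $\mH_j$, there is an unknown member of $\F_j$ on which the samples have law $Q_j$; all other samples have law $P$. Consider the possibly randomized tests whose error probability under $\mH_0$ is at most $\bar\alpha$ for every member of $\F_0$. Let $p(n,\bar\alpha)$ be the minimum, over these tests, of the largest error probability under $\mH_1$ over the members of $\F_1$.

The \emph{traces} of a family on a set $B$ are the intersections of its members with $B$. The VC dimension of the family is the largest size of a set all of whose subsets are traces. We assume throughout that
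\begin{equation}\label{eq:VC}
\text{the VC dimensions of $\F_0$ and $\F_1$ are $o(n)$.}
\end{equation}

\begin{definition}
For a random subset $A$ of $V$ and $a\ge0$, let
\begin{equation}\label{eq:Phi}
\Phi_A(a)=\max_{C\subseteq A}\bigl\{a\,\E|C|-I(A;C)\bigr\},
\end{equation}
where the maximum is over all random sets $C$ contained in $A$ almost surely. This function is convex and nondecreasing, it vanishes at $0$, and its slope tends to $\E|A|$. Hence
\begin{equation}
\Phi_A(a)=\int(a-R)^+\,\nu_A(\mathrm{d}R)
\end{equation}
for a unique measure $\nu_A$ on $[0,\infty)$, whose total mass is $\E|A|$. We call $\nu_A$ the \emph{rate spectrum} of $A$.
\end{definition}

The spectrum lists the slopes of the rate-distortion function of $A$, when a reproduction may omit elements but may not add any. For a random pair $(S,T)$, let $\nu_{T\setminus S|S}$ be the spectrum of $T\setminus S$ given $S=s$, averaged over $s$.

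\begin{theorem}\label{thm:main}
Let $P$ and $Q_1$ have full support, and let \eqref{eq:VC} hold. Then, for every $\bar\alpha\in(0,1)$,
\begin{equation}
-\log p(n,\bar\alpha)=E_n+o(n),
\end{equation}
where
\begin{equation}\label{eq:En}
E_n=\inf\Bigl\{\Phi_S(d_0)+I(S;T)-c\,\E|S\cap T|+\int g\dd\nu_{T\setminus S|S}\Bigr\},
\end{equation}
the infimum being over all joint laws of $S\in\F_0$ and $T\in\F_1$.
\end{theorem}

One should think of $S$ as the true outlier under $\mH_0$, and of $T$ as the location with which $\mH_1$ best explains the data.

Call a family $\F$ \emph{symmetric} if some group $\Gamma$ of permutations of $V$ acts transitively on it. For $C\subseteq V$, let $r(C)$ be minus the logarithm of the fraction of members that contain $C$. If the members have size $n$, define the \emph{rates} $0\le R_1\le\dots\le R_n$ of $\F$ by
\begin{equation}\label{eq:rates}
\sum_{i=1}^n(a-R_i)^+=\max_{C\subseteq V}\bigl\{a|C|-r(C)\bigr\},\qquad a\ge0.
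\end{equation}
Equivalently, they are the increments of the greatest convex minorant of $k\mapsto\min_{|C|=k}r(C)$ on $\{0,\dots,n\}$. Their sum is $\log|\F|$.

\begin{theorem}\label{thm:sym}
In the setting of Theorem~\ref{thm:main}, let $\F_0=\F_1$ be a symmetric family of sets of size $n$. Assume that $\theta_1\le\theta_2(0)$ or that
\begin{equation}\label{eq:nozero}
\lim_{a\downarrow0}\,\limsup_{n\to\infty}\frac1n\,\#\{i\colon R_i\le a\}=0.
\end{equation}
Then, for every $\bar\alpha\in(0,1)$,
\begin{equation}\label{eq:sym}
-\log p(n,\bar\alpha)=\sum_{i=1}^n\theta(R_i)+o(n).
\end{equation}
\end{theorem}

\begin{remark}
For a symmetric family, a test can be averaged over $\Gamma$, so $p(n,\bar\alpha)$ does not change if the outlier is drawn uniformly. For $e^{nR}$ disjoint blocks all rates equal $R$, and we recover \eqref{eq:theta}. Some condition at rate zero is necessary: a single block has all rates zero and exponent $\theta_1$, whereas $\theta(0)$ can be smaller, as observed in \cite{Wang}.
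\end{remark}

\begin{remark}
Taking $\F_1=\{\emptyset\}$ or $\F_0=\{\emptyset\}$ in Theorem~\ref{thm:main} gives the two problems of testing whether an outlier is present. The resulting values of $E_n$ are $\inf\Phi_S(d_0)$ and $\inf\int g\dd\nu_T$, respectively. Neither requires symmetry.
\end{remark}

\section{Review of Standard Tools}\label{sec:review}

Let $k$ be the larger of the two VC dimensions. By the Sauer-Shelah lemma \cite{Sauer}, each family has at most
\begin{equation}
K=\sum_{j\le k}\binom nj=e^{o(n)}
\end{equation}
traces on any set of size at most $n$. This is our only use of \eqref{eq:VC}.

If $\tau$ is the type of $m\ge1$ samples that are IID $\sim P$, then the method of types \cite{CK} gives
\begin{equation}\label{eq:types}
\E\,e^{mD(\tau\|P)}\le(m+1)^{|\X|}.
\end{equation}
The next two propositions can be found in \cite{BLM}.

\begin{proposition}[Gibbs variational principle]\label{prop:gibbs}
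For a PMF $\mu$ and a real function $f$ on a finite set,
\begin{equation}
\log\E_\mu e^f=\max_\lambda\bigl\{\E_\lambda f-D(\lambda\|\mu)\bigr\}.
\end{equation}
In particular, for any finitely valued pair $(Y,Z)$,
\begin{equation}\label{eq:DV}
\E f(Y,Z)\le I(Y;Z)+\max_y\log\E\,e^{f(y,Z)}.
\end{equation}
\end{proposition}

\begin{proposition}[Hoeffding]\label{prop:hoeffding}
Let each of $Z_1,\dots,Z_M$ be a sum of at most $n$ independent centered variables with values in $[-\kappa,\kappa]$. Then $\E\max_j|Z_j|\le\kappa\sqrt{2n\log(2M)}$.
\end{proposition}

\begin{proposition}[Talagrand \cite{Talagrand}]\label{prop:talagrand}
Let $Y$ have independent components with values in $[-\kappa,\kappa]$. If $f$ is convex and $L$-Lipschitz for the Euclidean norm, and $M$ is a median of $f(Y)$, then
\begin{equation}
\Pr\bigl[|f(Y)-M|\ge t\bigr]\le4\exp\bigl(-t^2/(16\kappa^2L^2)\bigr),\qquad t>0.
\end{equation}
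\end{proposition}

The function $g$ in \eqref{eq:g} is continuous, convex, and nonincreasing, and it vanishes for $R\ge D(Q_1\|P)$. Its minimizer, which we denote by $P_R$, is proportional to $P^{1-\rho}Q_1^\rho$ for some $\rho\in[0,1]$. In particular, $P_R$ has full support.

\section{Local Rates}\label{sec:local}

Fix $\eta>0$ and an integer $J\ge1$ with $J\eta\ge\max\{d_0,D(Q_1\|P)\}$. The \emph{grid} is $\{\eta,2\eta,\dots,J\eta\}$. We always let $n\to\infty$ first and $\eta\downarrow0$ afterwards. Terms written $o(n)$ may depend on $K$, the grid, and the three PMFs, but they are uniform over the laws of all random sets.

\begin{lemma}\label{lem:compare}
Let $\psi$ be continuous, convex, and nonincreasing on $[0,\infty)$, and zero on $[J\eta,\infty)$. Let $\sigma,\sigma'$ be measures on $[0,\infty)$ of mass at most $n$. If
\begin{equation}
\int(a-R)^+\sigma(\mathrm{d}R)\le\int(a-R)^+\sigma'(\mathrm{d}R)+\eta n+o(n)
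\end{equation}
for every $a$ in the grid, then
\begin{equation}
\int\psi\dd\sigma\le\int\psi\dd\sigma'+2n\bigl(\psi(0)-\psi(\eta)\bigr)+o(n).
\end{equation}
\end{lemma}

\begin{proof}
The piecewise linear interpolation of $\psi$ at the multiples of $\eta$ lies between $\psi$ and $\psi+\psi(0)-\psi(\eta)$. It has the form $\sum_{j=1}^Jm_j(j\eta-R)^+$, where $m_j\ge0$ and $\sum_jm_j=(\psi(0)-\psi(\eta))/\eta$. Sum the hypotheses with the weights $m_j$.
\end{proof}

In the rest of this section, $\F$ is a family of sets of size at most $n$ that has at most $K$ traces on every set of size at most $n$, and $A$ is a random member of $\F$.

\begin{lemma}\label{lem:copy}
Every random member $A'$ of $\F$, however it is coupled to $A$, satisfies
\begin{equation}\label{eq:cap}
H(A\cap A')\le I(A;A')+2\log K.
\end{equation}
Moreover, for every $a\ge0$ there is an $A'$ with the same law as $A$ such that
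\begin{equation}\label{eq:copy}
a\,\E|A\cap A'|-I(A;A')\ge\Phi_A(a).
\end{equation}
\end{lemma}

\begin{proof}
Any random variable $Z$ satisfies $H(Z)\le I(A;A')+H(Z|A)+H(Z|A')$. For $Z=A\cap A'$, each conditional entropy is at most $\log K$. For \eqref{eq:copy}, let $C$ attain \eqref{eq:Phi}, and let $A'$ be a conditionally independent copy of $A$ given $C$. Then $C\subseteq A\cap A'$ and $I(A;A')\le I(A;C)$.
\end{proof}

Given $A$, draw $A_1,\dots,A_J$ independently, with $A_j$ as in \eqref{eq:copy} for $a=j\eta$. Put
\begin{equation}
B_j=A\cap A_j,\qquad U_j=B_1\cup\dots\cup B_j,\qquad U_0=\emptyset,\qquad U_{J+1}=A.
\end{equation}

\begin{definition}
The \emph{local rate} of a position $i\in U_{j+1}\setminus U_j$ is $b_i=j\eta$, for $0\le j\le J$. A random subset of $A$ is \emph{simple} if it is obtained by a fixed combination of unions and intersections from $A,A_1,\dots,A_J$ and one further, arbitrarily coupled, random member of $\F$.
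\end{definition}

\begin{proposition}\label{prop:local}
For every $a=j\eta$ in the grid and every simple set $C$,
\begin{align}
a\,\E|B_j|-H(B_j)&\ge\Phi_A(a)-o(n),\label{eq:core}\\
\E\sum_{i\in C}b_i&\le H(C)+o(n),\label{eq:feasible}\\
\E\sum_{i\in A}(a-b_i)^+&\le\Phi_A(a)+\eta n+o(n).\label{eq:match}
\end{align}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:core} follows from Lemma~\ref{lem:copy}. Write $f_a(C)=a\,\E|C|-H(C)$. Since $H(C)\ge I(A;C)$,
\begin{equation}\label{eq:fmax}
f_a(C)\le\Phi_A(a)\qquad\text{for every random }C\subseteq A.
\end{equation}

Let $C,C'$ be simple, and put $Z=C\cap C'$. Given $C$, the set $Z$ is determined by the traces on $C$ of $J+2$ members of $\F$. Thus $H(Z|C)\le(J+2)\log K$, and the same holds for $H(Z|C')$. Also,
\[
H(C\cup C')+H(Z)\le H(C,C'|Z)+2H(Z)\le H(C,Z)+H(C',Z).
\]
We obtain the approximate submodularity
\begin{equation}\label{eq:submod}
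H(C\cup C')+H(C\cap C')\le H(C)+H(C')+o(n).
\end{equation}

We next show by induction that
\begin{equation}\label{eq:chain}
f_{j\eta}(U_j)\ge\Phi_A(j\eta)-o(n),\qquad 1\le j\le J.
\end{equation}
For $j=1$ this is \eqref{eq:core}. For $j>1$ we have
\begin{align*}
H(U_j)-H(B_j)&\le H(U_{j-1})-H(U_{j-1}\cap B_j)+o(n)\\
&\le(j-1)\eta\,\E|U_{j-1}\setminus B_j|+o(n).
\end{align*}
The first step is \eqref{eq:submod}. The second combines the induction hypothesis with \eqref{eq:fmax} for $U_{j-1}\cap B_j$. Hence $f_{j\eta}(U_j)\ge f_{j\eta}(B_j)-o(n)$, which proves \eqref{eq:chain}.

For a simple set $C$ and $1\le j\le J$, apply \eqref{eq:submod} to $C\cap U_{j+1}$ and $U_j$, and then use \eqref{eq:chain} and \eqref{eq:fmax}:
\begin{align*}
H(C\cap U_{j+1})-H(C\cap U_j)&\ge H\bigl((C\cap U_{j+1})\cup U_j\bigr)-H(U_j)-o(n)\\
&\ge j\eta\,\E\bigl|(C\cap U_{j+1})\setminus U_j\bigr|-o(n).
\end{align*}
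The left sides add up to at most $H(C)$. This gives \eqref{eq:feasible}.

Finally, \eqref{eq:fmax} and \eqref{eq:chain} imply, for $1\le l\le J$,
\[
\Phi_A\bigl((l+1)\eta\bigr)\ge f_{(l+1)\eta}(U_l)\ge\Phi_A(l\eta)+\eta\,\E|U_l|-o(n).
\]
Therefore
\[
\E\sum_{i\in A}(j\eta-b_i)^+=\eta\sum_{l=1}^j\E|U_l|\le\Phi_A\bigl((j+1)\eta\bigr)+o(n).
\]
The slope of $\Phi_A$ is at most $n$, so \eqref{eq:match} follows.
\end{proof}

\section{Likelihood Ratios}\label{sec:lr}

Let $\mu_0$ and $\mu_1$ be priors on $\F_0$ and $\F_1$. For $B\subseteq V$, write
\begin{equation}
\ell_j(B)=\sum_{i\in B}\log\frac{Q_j(X_i)}{P(X_i)},\qquad L_j=\sum_{t\in\F_j}\mu_j(t)\,e^{\ell_j(t)},
\end{equation}
with $e^{-\infty}=0$. Thus $L_j$ is the likelihood ratio of $\mH_j$, under its prior, against all samples being IID $\sim P$. Let $S\sim\mu_0$ be the outlier under $\mH_0$. We shall prove that $\log L_j$ is then close to $u_j(S)$, where
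\begin{align}
u_0(s)&=\log\sum_{s'\in\F_0}\mu_0(s')\,e^{d_0|s\cap s'|},\\
u_1(s)&=\sup_\lambda\Bigl\{c\,\E|s\cap T|-D(\lambda\|\mu_1)-\int g\dd\nu_{T\setminus s}\Bigr\}.\label{eq:u1}
\end{align}
In \eqref{eq:u1}, $\lambda$ ranges over the PMFs on $\F_1$, and $T\sim\lambda$.

\begin{lemma}\label{lem:value}
We have $E_n\le\inf_{\mu_0,\mu_1}\E[u_0(S)-u_1(S)]\le E_n+2\log K$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:gibbs},
\[
\E\,u_0(S)=\max_{P_{S'|S}}\bigl\{d_0\,\E|S\cap S'|-I(S;S')-D(P_{S'}\|\mu_0)\bigr\}.
\]
This is at least $\Phi_S(d_0)$ by \eqref{eq:copy}, and at most $\Phi_S(d_0)+2\log K$ by \eqref{eq:cap} and \eqref{eq:fmax}. Furthermore,
\[
-\E\,u_1(S)=\inf_{P_{T|S}}\Bigl\{I(S;T)+D(P_T\|\mu_1)-c\,\E|S\cap T|+\int g\dd\nu_{T\setminus S|S}\Bigr\}.
\]
Minimizing over $\mu_1$ removes the term $D(P_T\|\mu_1)$.
\end{proof}

Two concentration facts will be used in both halves of the proof. First, let $\xi$ be the largest of the deviations
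\[
\bigl|\ell_0(S\cap s')-d_0|S\cap s'|\bigr|\quad(s'\in\F_0),\qquad \bigl|\ell_1(S\cap t)-c|S\cap t|\bigr|\quad(t\in\F_1).
\]
Given $S$, these are the absolute values of at most $2K$ distinct centered sums under $\mH_0$. By Proposition~\ref{prop:hoeffding},
\begin{equation}\label{eq:xi}
\E[\xi\,|\,S]=o(n).
\end{equation}

Second, define
\begin{equation}\label{eq:F}
F_s=\log\sum_{t\in\F_1}\mu_1(t)\,e^{c|s\cap t|+\ell_1(t\setminus s)},\qquad\text{so that}\qquad|\log L_1-F_S|\le\xi.
\end{equation}
The variable $F_s$ depends only on the samples outside $s$. Under $\mH_0$ and given $S=s$, these are IID $\sim P$; denote their joint law by $W_0$. As a function of the variables $\log(Q_1(X_i)/P(X_i))$, $F_s$ is convex and $\sqrt n$-Lipschitz. Let $\kappa>0$ bound the absolute values of these variables, and let $M_s$ be a median of $F_s$ under $W_0$. Proposition~\ref{prop:talagrand} gives $\E_{W_0}\exp\bigl((F_s-M_s)^2/(32\kappa^2n)\bigr)\le5$. By Proposition~\ref{prop:gibbs}, every law $W$ of the samples outside $s$ then satisfies
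\begin{equation}\label{eq:transfer}
\E_W(F_s-M_s)^2\le32\kappa^2n\bigl(D(W\|W_0)+\log5\bigr).
\end{equation}
In particular, the variance of $F_s$ under $W_0$ is $O(n)$.

\section{Proof of Direct Part}\label{sec:direct}

Fix $\epsilon>0$. We first show that, under $\mH_0$ and with probability $1-o(1)$ uniformly in the priors,
\begin{equation}\label{eq:directLR}
\log(L_0/L_1)\ge u_0(S)-u_1(S)-2\epsilon n.
\end{equation}

\paragraph{Lower bound on $L_0$.}
Let $\pi(B)$ be the $\mu_0$-probability that a member contains $B$. Put $Y=\sum_B\pi(B)e^{\ell_0(B)}$, where $B$ ranges over the distinct intersections of two members of $\F_0$. Each member contains at most $K^2$ such sets. Changing the measure to IID $\sim P$ gives, under $\mH_0$,
\[
\E[Y/L_0]\le\sum_B\pi(B)\le K^2.
\]
Keeping only the traces on $S$ shows that $Y\ge e^{u_0(S)-\xi}$. By Markov's inequality, with probability at least $1-1/n$,
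\begin{equation}\label{eq:L0low}
\log L_0\ge u_0(S)-\xi-\log(nK^2).
\end{equation}

\paragraph{Upper bound on $L_1$.}
Fix $s$, and let $X\sim W_0$. Given $X$, draw $T$ with probability proportional to its term in \eqref{eq:F}. Let $\lambda$ be the marginal law of $T$, and put $A=T\setminus s$. Then
\begin{equation}\label{eq:EF}
\E F_s=c\,\E|s\cap T|-D(\lambda\|\mu_1)+\E\,\ell_1(A)-I(T;X).
\end{equation}
The family $\F=\{t\setminus s\colon t\in\F_1\}$ satisfies the conditions of Section~\ref{sec:local}. Draw $A_1,\dots,A_J$ from $A$ as described there.

Any $J$ members of $\F$ cut a set $B\subseteq V\setminus s$ into at most $2^J$ nonempty cells. Let $\tau_C$ denote the type of the samples in a cell $C$, and define
\[
\Lambda(B)=\max\sum_{\text{cells }C}|C|\,D(\tau_C\|P),
\]
with the maximum over the choices of the $J$ members. If $|B|\le n$, there are at most $K^J$ different partitions. Hence \eqref{eq:types} gives $\E\,e^{\Lambda(B)}\le K^J(n+1)^{2^J|\X|}$. By \eqref{eq:DV}, every random set $B\subseteq A$ satisfies
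\begin{equation}\label{eq:Lambda}
\E\,\Lambda(B)\le I(B;X)+o(n).
\end{equation}

Now cut $A$ by $A_1,\dots,A_J$. For $i$ in a cell $C$, put $z_i=D(\tau_C\|P)$. We have
\[
\ell_1(C)=|C|\bigl(D(\tau_C\|P)-D(\tau_C\|Q_1)\bigr)
\]
and $D(\tau_C\|Q_1)\ge g(z_i)$. Thus $\ell_1(A)\le\Lambda(A)-\sum_{i\in A}g(z_i)$, and \eqref{eq:Lambda} yields
\begin{equation}\label{eq:energy}
\E\,\ell_1(A)-I(T;X)\le-\E\sum_{i\in A}g(z_i)+o(n).
\end{equation}
Each $B_j$ is a union of cells. For $a=j\eta$, inequalities \eqref{eq:Lambda} and \eqref{eq:core} therefore give
\[
\E\sum_{i\in A}(a-z_i)^+\ge a\,\E|B_j|-\E\,\Lambda(B_j)\ge a\,\E|B_j|-H(B_j)-o(n)\ge\Phi_A(a)-o(n).
\]
Apply Lemma~\ref{lem:compare} with $\sigma=\nu_A$ and $\sigma'=\E\sum_{i\in A}\delta_{z_i}$ to get
\[
\E\sum_{i\in A}g(z_i)\ge\int g\dd\nu_A-2n\bigl(g(0)-g(\eta)\bigr)-o(n).
\]
Insert this and \eqref{eq:energy} into \eqref{eq:EF}. Since $\eta$ is arbitrary,
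\begin{equation}
\E_{W_0}F_s\le u_1(s)+o(n).
\end{equation}
Together with \eqref{eq:xi}--\eqref{eq:transfer} and \eqref{eq:L0low}, this proves \eqref{eq:directLR}.

\paragraph{Decision rule.}
Let $\mathcal G=\{s\colon u_0(s)-u_1(s)<E_n-\epsilon n\}$. For large $n$ and all priors, $\mu_0(\mathcal G)<1/n$. Otherwise we could condition $\mu_0$ on $\mathcal G$, which raises $u_0$ by at most $\log n$ and leaves $u_1$ unchanged. The resulting mean of $u_0-u_1$ would be below $E_n$, contradicting Lemma~\ref{lem:value}.

For given priors, decide $\mH_0$ if $L_0\ge e^{E_n-3\epsilon n}L_1$. The average error probability under $\mH_0$ is $\alpha=o(1)$, by \eqref{eq:directLR}. Under $\mH_1$ it is $\beta\le e^{-E_n+3\epsilon n}$. So every pair of priors admits a test with
\[
\alpha+e^{E_n-4\epsilon n}\beta=o(1),
\]
uniformly in the priors. The left side is affine in the test and affine in $(\mu_0,\mu_1)$, and both range over compact convex sets. By the minimax theorem, a single test achieves this bound for all priors, including point masses. Hence $p(n,\bar\alpha)\le e^{-E_n+4\epsilon n}$ for large $n$.

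\section{Proof of Converse Part}\label{sec:converse}

Fix $\epsilon>0$. We show that, under $\mH_0$ and with probability $1-o(1)$ uniformly in the priors,
\begin{equation}\label{eq:convLR}
\log(L_0/L_1)\le u_0(S)-u_1(S)+2\epsilon n.
\end{equation}

\paragraph{Upper bound on $L_0$.}
Given $S$ and the samples on $S$, the conditional mean of $L_0$ is
\[
\sum_{s'}\mu_0(s')\,e^{\ell_0(S\cap s')}\le e^{u_0(S)+\xi}.
\]
Therefore $\log L_0\le u_0(S)+\xi+\log n$ with probability at least $1-1/n$.

\paragraph{Lower bound on $L_1$.}
We plant a good explanation for $\mH_1$ outside $s$, show that doing so costs only $o(n)$ in relative entropy, and return to the true law by concentration. Transfers of this kind are familiar from \cite{Frieze,ACO}. The local rates determine how strongly each position may be tilted.

Fix $s$ and a PMF $\lambda\ll\mu_1$. Draw $T\sim\lambda$, put $A=T\setminus s$, and generate $\Omega=(A,A_1,\dots,A_J)$ and the local rates $b_i$ as in Section~\ref{sec:local}. Given $(T,\Omega)$, draw independent samples $\tilde X_i$ for $i\notin s$, with law $P_{b_i}$ if $i\in A$ and law $P$ otherwise. Let $W$ be the marginal law of $\tilde X$. We claim that
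\begin{equation}\label{eq:quiet}
D(W\|W_0)=o(n).
\end{equation}

Let $\Omega'$ be an independent copy of $\Omega$, with set $A'$ and local rates $b_i'$, and let $\E'$ denote expectation over $\Omega'$. Jensen's inequality, applied to the samples outside $A$, gives
\[
D(W\|W_0)=\E\log\E'\prod_{i\in A'}\frac{P_{b'_i}(\tilde X_i)}{P(\tilde X_i)}
\le\E\log\E'\exp\sum_{i\in A\cap A'}\log\frac{P_{b'_i}(\tilde X_i)}{P(\tilde X_i)}.
\]
Given $\Omega$, the last sum depends on $\Omega'$ only through $J+1$ traces on $A$, so it takes at most $K^{J+1}$ forms. Its terms are independent and bounded, and the term for position $i$ has mean
\[
D(P_{b_i}\|P)-D(P_{b_i}\|P_{b'_i})\le b_i.
\]
Proposition~\ref{prop:hoeffding} thus yields
\[
D(W\|W_0)\le\E\log\E'\exp\sum_{i\in A\cap A'}b_i+o(n).
\]
Given $\Omega$, draw $A^*$ from the law that attains the maximum in Proposition~\ref{prop:gibbs} for the inner expectation. The first term on the right then equals
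\[
\E\sum_{i\in A\cap A^*}b_i-\E\,D(P_{A^*|\Omega}\|P_A).
\]
The subtracted term is at least $I(A;A^*)$, and hence at least $H(A\cap A^*)-2\log K$ by \eqref{eq:cap}. Since $A\cap A^*$ is simple, \eqref{eq:feasible} proves \eqref{eq:quiet}.

Next, apply Proposition~\ref{prop:gibbs} to \eqref{eq:F} with the conditional law of $T$ given $\tilde X$:
\[
\E_WF_s\ge c\,\E|s\cap T|-D(\lambda\|\mu_1)+\E\sum_{i\in A}\bigl(D(P_{b_i}\|P)-g(b_i)\bigr)-I(T;\tilde X).
\]
Here $I(T;\tilde X)\le I(T,\Omega;\tilde X)\le\E\sum_{i\in A}D(P_{b_i}\|P)$. By \eqref{eq:match} and Lemma~\ref{lem:compare},
\[
\E\sum_{i\in A}g(b_i)\le\int g\dd\nu_A+2n\bigl(g(0)-g(\eta)\bigr)+o(n).
\]
By \eqref{eq:transfer} and \eqref{eq:quiet}, the means of $F_s$ under $W$ and under $W_0$ differ by $o(n)$. Since $\lambda$ and $\eta$ are arbitrary,
\begin{equation}
\E_{W_0}F_s\ge u_1(s)-o(n).
\end{equation}
Together with \eqref{eq:xi}--\eqref{eq:transfer} and the upper bound on $L_0$, this proves \eqref{eq:convLR}.

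\paragraph{Error under $\mH_1$.}
For large $n$, Lemma~\ref{lem:value} provides priors with $\E[u_0(S)-u_1(S)]\le E_n+\epsilon n/2$. We have $u_0-u_1\ge-|c|n$. Also $E_n\le(d_0+|c|+g(0))n$, as is seen by taking $S$ and $T$ deterministic. By Markov's inequality, the set $\{s\colon u_0(s)-u_1(s)\le E_n+\epsilon n\}$ has $\mu_0$-probability at least some $\delta>0$ that does not depend on $n$.

An admissible test decides $\mH_0$ with probability at least $1-\bar\alpha$ for every $s$ in this set. By \eqref{eq:convLR}, the event that it decides $\mH_0$ while $L_0\le e^{E_n+3\epsilon n}L_1$ has probability at least $\delta(1-\bar\alpha)-o(1)$ under $\mH_0$. A change of measure gives
\begin{equation}
p(n,\bar\alpha)\ge\bigl(\delta(1-\bar\alpha)-o(1)\bigr)e^{-E_n-3\epsilon n}.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\section{Symmetric Families}\label{sec:sym}

We now prove Theorem~\ref{thm:sym}. Let $\mu$ be the uniform PMF on $\F=\F_0=\F_1$. For $S\sim\mu$, write $\Phi=\Phi_S$ and $\nu=\nu_S$.

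\paragraph{The spectrum.}
Every random $C\subseteq S$ satisfies $I(S;C)\ge\E\,r(C)$. Conversely, fix $C_0$ with $r(C_0)<\infty$, and choose $C$ uniformly among the images of $C_0$ under $\Gamma$ that lie in $S$. All members contain equally many such images. So, given $C$, the set $S$ is uniform on the members containing $C$, and $I(S;C)=r(C_0)$. Hence $\Phi$ is the function in \eqref{eq:rates}, and $\nu=\sum_i\delta_{R_i}$.

Put $h(R)=c-R+g(R)$. This function is continuous, convex, and strictly decreasing. For $R\le d_0$ it equals $\theta_2(R)-\theta_1$. For $R\ge d_0$ we have $g(R)\le\theta_1$, and so $h(R)\le0$. Therefore
\begin{equation}\label{eq:thetah}
\theta(R)=(d_0-R)^++g(R)-h^+(R),
\end{equation}
and Lemma~\ref{lem:compare} applies to each of the three functions on the right.

\paragraph{Lower bound on the exponent.}
Take $\mu_0=\mu_1=\mu$. Then $u_0$ and $u_1$ are constant on $\F$, and $u_0\ge\Phi(d_0)$ by the proof of Lemma~\ref{lem:value}. The likelihood ratio test is $\Gamma$-invariant, so its worst-case and average errors coincide. By \eqref{eq:directLR}, $-\log p(n,\bar\alpha)\ge\Phi(d_0)-u_1-o(n)$. It remains to show that, for $s\in\F$ and $T_0$ with any law $\lambda$ on $\F$,
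\begin{equation}\label{eq:goal}
D(\lambda\|\mu)-c\,\E|s\cap T_0|+\int g\dd\nu_{T_0\setminus s}\ge\int(g-h^+)\dd\nu-o(n).
\end{equation}

Let $\gamma$ be uniform on $\Gamma$ and independent of $T_0$, and put $S=\gamma s$ and $T=\gamma T_0$. Then $T\sim\mu$. Construct $B_j$ and $b_i$ for $A=T$. By \eqref{eq:cap} and \eqref{eq:feasible},
\begin{equation}\label{eq:sym1}
D(\lambda\|\mu)=I(\gamma;T)\ge I(S;T)\ge\E\sum_{i\in S\cap T}b_i-o(n).
\end{equation}
The set $B_j\cap S$ has entropy $o(n)$ given $S$, and also given $B_j$. Thus
\[
H(B_j|S)\le H(B_j\cap S|S)+H(B_j|B_j\cap S)\le H(B_j)-H(B_j\cap S)+o(n).
\]
Given $\gamma$, the set $T\setminus S$ has the same spectrum as $T_0\setminus s$, and it contains $B_j\setminus S$. For $a=j\eta$ we obtain
\begin{align*}
\Phi_{T_0\setminus s}(a)&\ge a\,\E|B_j\setminus S|-H(B_j|S)\\
&\ge\bigl(a\,\E|B_j|-H(B_j)\bigr)-\bigl(a\,\E|B_j\cap S|-H(B_j\cap S)\bigr)-o(n)\\
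&\ge\Phi(a)-\E\sum_{i\in S\cap T}(a-b_i)^+-o(n),
\end{align*}
where the last step uses \eqref{eq:core} and \eqref{eq:feasible}. Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:sym2}
\int g\dd\nu_{T_0\setminus s}\ge\int g\dd\nu-\E\sum_{i\in S\cap T}g(b_i)-2n\bigl(g(0)-g(\eta)\bigr)-o(n).
\end{equation}
By \eqref{eq:sym1} and \eqref{eq:sym2}, the left side of \eqref{eq:goal} is at least $\int g\dd\nu-\E\sum_{i\in S\cap T}h(b_i)$, up to the displayed error terms. Finally, by \eqref{eq:match} and Lemma~\ref{lem:compare},
\[
\E\sum_{i\in S\cap T}h(b_i)\le\E\sum_{i\in T}h^+(b_i)\le\int h^+\dd\nu+2n\bigl(h^+(0)-h^+(\eta)\bigr)+o(n).
\]
Letting $\eta\downarrow0$ proves \eqref{eq:goal}.

\paragraph{Upper bound on the exponent.}
Fix $a>0$. Let $C\subseteq S$ attain $\Phi(a)$, and put $k=\E|C|$. Since $k$ is a subgradient of $\Phi$ at $a$, we can write $\nu=\nu^-+\nu^+$, where $\nu^-$ has mass $k$ and is supported on $[0,a]$, and $\nu^+$ is supported on $[a,\infty)$. Then $I(S;C)=ak-\Phi(a)=\int R\,\nu^-(\mathrm{d}R)$.

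Let $T$ be a conditionally independent copy of $S$ given $C$. Then $I(S;T)\le I(S;C)$. By \eqref{eq:cap} and \eqref{eq:fmax},
\[
k\le\E|S\cap T|\le k+(2\log K)/a.
\]
If $C'\subseteq T\setminus S$ is generated from $(S,T\setminus S)$, then
\[
I\bigl(T;(S\cap T)\cup C'\bigr)\le I(S;T)+I(T\setminus S;C'|S)+\log K.
\]
Use $(S\cap T)\cup C'$ in the definition of $\Phi(a')$, and optimize over $C'$. For $a'\ge a$ this gives
\[
\int(a'-R)^+\nu_{T\setminus S|S}(\mathrm{d}R)\le\Phi(a')-a'k+I(S;C)+\log K=\int(a'-R)^+\nu^+(\mathrm{d}R)+\log K.
\]
For $a'<a$ the left side is at most its value at $a$, hence at most $\log K$. Lemma~\ref{lem:compare}, with $\eta\downarrow0$, yields $\int g\dd\nu_{T\setminus S|S}\le\int g\dd\nu^++o(n)$. Inserting the pair $(S,T)$ into \eqref{eq:En}, we find
\begin{equation}\label{eq:symup}
E_n\le\Phi(d_0)+\int g\dd\nu-\int h\dd\nu^-+o(n).
\end{equation}

If $h(0)>0$, choose $a$ with $h(a)=0$; then $\int h\dd\nu^-=\int h^+\dd\nu$. If $h(0)\le0$, then $h^+=0$ and $-\int h\dd\nu^-\le|h(a)|\,\nu([0,a])$. Divided by $n$, this bound vanishes as $n\to\infty$ and then $a\downarrow0$, because either $h(0)=0$ or \eqref{eq:nozero} holds. In both cases \eqref{eq:thetah} and \eqref{eq:symup} give $E_n\le\sum_i\theta(R_i)+o(n)$. By Theorem~\ref{thm:main}, this completes the proof of Theorem~\ref{thm:sym}.

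\section{Examples}\label{sec:examples}

By \eqref{eq:thetah} and Lemma~\ref{lem:compare}, it suffices to know the function $\Phi$ in \eqref{eq:rates} up to $o(n)$ for each $a$. In particular, if $\Phi(a)=n(a-R)^++o(n)$ for some $R>0$, then \eqref{eq:nozero} holds and the exponent is $\theta(R)$.

\paragraph{Paths in a tree.}
Consider a rooted tree of depth $n$ in which all vertices at a given depth have equally many children. Each edge carries one sample, and the outlier is a path from the root to a leaf. The VC dimension is at most one. If there are $M_k$ vertices at depth $k$, the rates are the increments of the greatest convex minorant of $k\mapsto\log M_k$. For the binary tree the exponent is $\theta(\log2)$.

\paragraph{Planted graphs.}
Let each edge of the complete graph on $N$ vertices carry $m$ samples. Let $G$ be a graph with $k\le N$ vertices, none isolated, with $l$ edges and maximum degree $\Delta$. The outlier consists of the $n=ml$ samples on a copy of $G$. This family is symmetric.

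\begin{proposition}\label{prop:graphs}
The VC dimension of this family is at most
\begin{equation}
\min\Bigl\{l,\;3k\bigl(\log(\Delta+1)+\sqrt{\log k}\bigr)\Bigr\}.
\end{equation}
It is therefore $o(n)$ if $m\to\infty$. It is also $o(n)$ if $N\to\infty$, $\Delta=N^{o(1)}$, and $k\log N=O(n)$.
\end{proposition}

\begin{proof}
A set all of whose subsets are traces lies in one copy of $G$. So it suffices to count the possible intersections of a fixed copy with a second copy. The bound $2^l$ is immediate.

For the other bound, first specify a rooted spanning forest of the intersection. Each vertex picks a parent or none, which gives at most $(\Delta+1)^k$ choices. Put $\rho=\sqrt{\log k}$. For the components with at most $\rho$ vertices, list their edges; there are at most $2^{k\rho}$ choices in total.

For each larger component, specify instead the images of its vertices under an isomorphism from the second copy to $G$. These images determine the common edges within the component. A root has at most $k$ possible images, and every other vertex has at most $\Delta$ once its parent is placed. This gives at most $k^{k/\rho}\Delta^k$ choices. Multiplying the three counts and taking the binary logarithm proves the bound.
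\end{proof}

If an edge set $C$ touches $j$ vertices, the fraction of copies containing it is the number of embeddings of $C$ in $G$ divided by $N(N-1)\cdots(N-j+1)$. This denominator lies between $(N/e)^j$ and $N^j$. Two cases are now explicit.

First, let $N\to\infty$, $k=N^{o(1)}$, and $k\log N=O(n)$. There are at most $k^j$ embeddings, so
\begin{equation}
\Phi(a)=\max_U\bigl\{a\,m\,l(U)-|U|\log N\bigr\}+o(n),
\end{equation}
where $U$ ranges over the vertex subsets of $G$, and $l(U)$ is the number of edges inside $U$. The rates are thus obtained by successively extracting densest subgraphs.

Second, let $m=1$, and let $G$ be any $\Delta$-regular graph on all $N$ vertices, with $(2\log N)/\Delta\to R\in(0,\infty)$. If $C$ lies in a copy of $G$ and has $j$ vertices and $q$ components, then it has at most $N^q\Delta^{j-q}$ embeddings, and $|C|\le(j-q)(\Delta+1)/2$. Hence
\[
r(C)\ge(j-q)\log(N/\Delta)-N\ge R|C|-o(n).
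\]
A whole copy has $r\le N\log N=nR+o(n)$. Therefore $\Phi(a)=n(a-R)^++o(n)$, and the exponent is $\theta(R)$ whatever the structure of $G$. A planted spanning hypercube, for instance, has exponent $\theta(2\log2)$.

\section{Final Remarks}\label{sec:final}

The assumption \eqref{eq:VC} cannot be weakened to a bound $\delta n$ with $\delta>0$ fixed. Take $n/m$ groups, each consisting of $M\ge2$ disjoint blocks of length $m$, and let the outlier contain one block from each group. This family is symmetric, its VC dimension is $n/m$, and all its rates equal $(\log M)/m$. Let $Q_1=P\ne Q_0$, and fix $m\ge1/\delta$ and $M>e^{md_0}$. Then $\theta(R_i)=0$ for all $i$, and independent uniform $S$ and $T$ show that $E_n\le0$. However, under the uniform prior the groups are IID, with different laws under the two hypotheses. The ordinary Chernoff-Stein lemma therefore gives a positive exponent.

The theorems determine $\log p(n,\bar\alpha)$ only to within $o(n)$. When $E_n=o(n)$, they do not decide whether reliable testing is possible at a slower rate, and we make no claim about computationally efficient tests. We have also used the same three PMFs at every position. Layered binning schemes for distributed hypothesis testing, such as that of \cite{Watanabe}, lead to overlapping candidates whose laws vary with the position; that extension is not treated here.

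\end{document}
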